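# A Quasi-PTAS for Multi-Resource Unsplittable Flow with Quasi-Polynomial Requirements on Lines, Cycles and Arborescences, and a Nearly Matching ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Unsplittable Flow Problem (UFP) with one resource is known to have a PTAS on lines and, for quasi-polynomially bounded data, a quasi-PTAS on cycles. We give a deterministic quasi-PTAS that handles polylogarithmically many resources on a class of networks containing all lines, cycles and arborescences. Resource requirements must be quasi-polynomially bounded integers. Capacities are never violated, and there is no no-bottleneck assumption. On lines, cycles and arborescences, with fixed accuracy, a fixed number of resources and polynomially bounded requirements, the running time is $N^{O(\log N(\log\log N)^2)}$ for inputs of length $N$.

Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to the power of $\log\log N$, both for one resource on arborescences and for two resources on lines. Under ETH, therefore, the known PTAS extends to neither problem. With unbounded requirements, both problems are NP-hard to approximate within some constant.

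**Keywords:** unsplittable flow, multiple resources, arborescences, approximation scheme, Exponential Time Hypothesis

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

An instance of UFP with $d$ resources has a graph $G=(V,E)$, a capacity vector $c_e\in\mathbb Z_{\ge0}^d$ for each edge, and $n$ demands. Each demand has a source, a different sink, and a list of *options*. An option $o$ consists of a simple source-to-sink path (its *route*), a requirement vector $\rho_o\in\{0,\dots,L\}^d$ and a profit $w_o\ge0$.

A *solution* contains at most one option of each demand. It is *feasible* if, for each edge $e$, the requirements of its options routed through $e$ sum to at most $c_e$. We seek a feasible solution of maximum profit, denoted OPT. Classical UFP is the case where $d=1$ and the options of a demand are all of its paths, with a common requirement and profit. We write $N$ for the input length, counting $\lceil1/\varepsilon\rceil$ in unary, where $\varepsilon\in(0,1)$ is the desired accuracy.

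Several resources arise when a line represents time and jobs need processors, memory and bandwidth together. An *arborescence* is a rooted tree with all edges directed toward the root, or all away from it. It models upstream or downstream traffic in a hierarchical network.

In an oriented tree, routes must be directed paths. Let $\mathrm{in}(v)$ count the vertices of indegree zero that reach $v$, and let $\mathrm{out}(v)$ count the vertices of outdegree zero reachable from $v$. We call a network **$k$-narrow** if it is either

- a subdivision of a multigraph with at most $k$ edges (loops allowed), or
- an oriented tree with $\min\{\mathrm{in}(v),\mathrm{out}(v)\}\le k$ for every vertex $v$.

Lines, cycles and arborescences are all 1-narrow.

### 1.2 Background and Prior Work

Bansal, Chakrabarti, Epstein and Schieber [3] gave a quasi-PTAS for classical UFP on lines and cycles with quasi-polynomially bounded data. For fixed $\varepsilon$, their analysis on lines gives time $n^{O(\log n\,\log(nL))}$. They asked for a PTAS and for extensions to other graphs. On lines, Batra et al. [4] removed the bound on the data, and Grandoni, Mömke and Wiese [10] eventually obtained a PTAS. Wiese [18] proved W[1]-hardness in the size of the solution.

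Less is known beyond this setting. On undirected trees the problem is APX-hard [9] and has an $O(\log^2n)$-approximation [6]. Karapetyan et al. [13] extended the method of [3] to a multidimensional variant on paths in which requirements and capacities are monotone functions of the edge. We know of no earlier approximation scheme for arborescences, or for a growing number of resources on a line.

### 1.3 Our Work

**Main Theorem.**

1. *On $k$-narrow networks with $d$ resources, a deterministic algorithm finds a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ in time*
$$N^{O(kd^2\varepsilon^{-1}\lambda^2\log(NL))},\qquad\text{where }\lambda=\log(2kd\,\varepsilon^{-1}\log N).$$
*This is a quasi-PTAS whenever $k,d\le\mathrm{polylog}(N)$ and $L\le2^{\mathrm{polylog}(N)}$.*

2. *Consider either one resource on arborescences or two resources on lines, with one option per demand. For each integer $p\ge1$ there are constants $\varepsilon_0,C>0$ such that, under ETH, no deterministic algorithm achieves ratio $1-\varepsilon_0$ on instances with $L\le2^{\log^pN}$ in time*
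$$N^{O(\log^pN/(\log\log N)^C)}.$$
*If $L$ is unrestricted, achieving some constant ratio below 1 is NP-hard.*

For fixed $k,d,\varepsilon$ and $L\le2^{\log^pN}$, Part 1 takes time $N^{O(\log^pN(\log\log N)^2)}$. So for the two problems of Part 2 we determine the exponent up to powers of $\log\log N$.

Part 1 contains the main theorem of [3] and replaces a factor $\log n$ in its exponent by $(\log\log n)^2$. For classical UFP on a line, the PTAS of [10] remains faster, and we do not improve that case. Part 2 shows that once the network branches or a second resource is added, both the quasi-polynomial time and a bound on $L$ become necessary, under the stated hypotheses.

In a subdivision of a $k$-edge multigraph, a demand has at most $2^{k+2}$ simple paths. For polylogarithmic $k$ we therefore obtain a quasi-PTAS even when routes are not listed in the input.

**Our Techniques and Comparison with Earlier Work:** Describing loads by profiles with few steps is the idea of [3], and discarding demands to create slack appears in [4, 11]. We use neither profit density classes nor linear programming. Each resource is described separately, which keeps the exponent polynomial in $d$.

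Our dynamic program runs on a decomposition whose width is in the spirit of mim-width [17]. We create slack by adapting quasi-uniform sampling [16, 5]. We then schedule the rounding of profiles along the links of a Fenwick tree [8], so that a load is moved to coarser steps only $O(\log\log N)$ times.

The lower bound sends the values of a constraint system along demands of geometrically decreasing sizes. Its gadget uses two opposed sum tests, a device from Wiese's reduction [18]. The constraint system is obtained by grouping and routing, as in Marx [15], followed by a version of Dinur's powering [7]. Bafna, Karthik and Minzer [2] proved a closely related bound for parameterized constraint systems. We prove the version we need, in which the number of variables grows with the alphabet.

Sections 2 to 4 prove Part 1, Section 5 proves Part 2, and Section 6 lists open questions.

## 2. PRELIMINARIES

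Every edge has two *arcs*, one for each orientation. For bookkeeping, an option will *use* exactly one arc of each edge of its route. This arc need not point in the direction of travel. A sequence of distinct arcs is a *chain* for a set of options if the arcs that each option uses in it form a prefix, possibly empty.

**Definition 2.1.** A *decomposition* is a rooted full binary tree whose leaves are the edges and the demands. Let $X_v$ be the set of leaves below node $v$. An arc or option *lies in* $X_v$ if its edge or demand does. The decomposition has *width* $k$ if each node $v$ comes with

- a partition of the arcs outside $X_v$ into at most $k$ chains for the options in $X_v$ (its *out-chains*), and
- a partition of the arcs in $X_v$ into at most $k$ chains for the options outside $X_v$ (its *in-chains*).

**Lemma 2.2.** *On a $k$-narrow network, one can choose the arcs of the options and compute a decomposition of width $O(k)$ and depth $O(\log N)$ in polynomial time.*

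**Proof.** We give each demand a *home edge* and an *anchor*, which is an endpoint of the home edge lying on all its routes. Its options use the arcs pointing away from the anchor. We first build a binary hierarchy of edge sets, in which each demand accompanies its home edge.

Fix a set in the hierarchy. Call either this set or its complement *near*, and the other *far*. It suffices to cover the far edges used by near options by $O(k)$ edge-disjoint, possibly closed, paths of far edges, called *pieces*, with the following property: no interior vertex of a piece is the anchor of a near demand, or meets an edge outside the piece that a near option uses. Indeed, orient a piece either way. A near option using an arc other than the first must also use the preceding arc. So each piece gives two chains. The remaining far arcs are unused by near options and form one more chain.

*Subdivisions.* Let the anchor be the source, and let the home be any edge at the source. List the subdivided edges one after another, each in path order, and halve this list recursively. The far edges form at most $k+1$ subpaths of subdivided edges. Their interior vertices have degree two and meet no near edge, so these subpaths are valid pieces.

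*Oriented trees.* Consider a route $v_0,\dots,v_t$. Let $i<t$ be the largest index such that $i=0$ or $\mathrm{in}(v_i)\le k$. Take $v_iv_{i+1}$ as the home and $v_i$ as the anchor. Since $\mathrm{in}(\cdot)$ is nondecreasing along the route, its interior vertices before the home have $\mathrm{in}\le k$. Those after the home have $\mathrm{in}>k$, and hence $\mathrm{out}\le k$.

Use a top tree [1]. This is a polynomial-time computable binary hierarchy on the edges of a tree, of logarithmic depth, in which each set has at most two *boundary vertices* (vertices meeting both the set and its complement).

Follow a near route from its home to a far edge. The last change from near to far edges occurs at a boundary vertex $b$ interior to the route. So the far edge lies on a directed path of far edges that either starts at $b$, with $\mathrm{out}(b)\le k$, or ends at $b$, with $\mathrm{in}(b)\le k$. There are at most $4k$ maximal such paths, and their union is a forest with at most $8k$ leaves. Cut this forest at the boundary vertices and at its vertices of degree other than two. This gives $O(k)$ pieces. They are valid because their interior vertices meet only far edges, and all far edges used by near options are in the forest.

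Finally, in both cases, expand each leaf $e$ into a balanced binary tree on $e$ and the demands whose home is $e$. For the new nodes, reuse the out-chains of the old leaf and treat the two arcs of $e$ as singleton chains. ∎

Until the end of Section 4, fix a decomposition and let $k$ and $D$ denote its width and depth. Put
$$\eta=\frac{\varepsilon}{2d},\qquad h=\lfloor\log_2D\rfloor,\qquad\delta=\frac{\eta}{2(3h+4)},\qquad\sigma=\frac{\delta}{D+1}.$$
Choose a positive integer $T=O(\eta^{-1}\log(k/\eta))$ such that
$$\sum_{s\ge T}2k^2s(s+1)e^{-\eta s/8}\le\eta.\tag{2.1}$$
This is possible because the sum is $O(k^2\eta^{-3}e^{-\eta T/16})$.

A *row* is a pair $z=(a,r)$ of an arc and a resource. It lies wherever its arc lies. A *profile* is a nonnegative function on the rows. For a solution $U$, let $\mathrm{prof}(U)(a,r)$ be the sum of $\rho_o(r)$ over the options $o\in U$ that use $a$.

An option has *scale* $j$ in resource $r$ if $2^j\le\rho_o(r)<2^{j+1}$. For $z=(a,r)$, let $n_j(U,z)$ count the options of $U$ that use $a$ and have scale $j$ in $r$. With $x^+=\max\{x,0\}$, define the *surplus* and the *padded profile* by
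$$\mathrm{sur}(U)(z)=\sum_{j\ge0}2^j\bigl(n_j(U,z)-T\bigr)^+,\qquad F_\theta(U)=\mathrm{prof}(U)+\theta\,\mathrm{sur}(U).$$
Thus a scale is padded only where it has more than $T$ users. For $\theta\ge0$, $F_\theta(U)$ is nondecreasing in $\theta$ and $U$. It is also superadditive:
$$F_\theta(U)+F_\theta(U')\le F_\theta(U\cup U')\qquad\text{for disjoint }U,U'.\tag{2.2}$$

**Definition 2.3.** An *atom* is specified by a contiguous part $Q$ of a chain of the decomposition, a node $v$, a resource $r$ and a height. It equals the height on the rows $(a,r)$ with $a\in Q$ lying in $X_v$, and is zero elsewhere. The height is either a requirement from the input or a number $(1+\sigma/3)^i\le4nL$ with $i\in\mathbb Z_{\ge0}$. A profile is *$K$-restricted* if it is a sum of at most $K$ atoms.

We may take $L\ge1$ to be the largest requirement, so that $\log L\le N$. Then there are polynomially many atoms, each of polynomial bit length.

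**Fact 2.4.** *There are $N^{O(K)}$ $K$-restricted profiles, and they can be listed in time $N^{O(K)}$.* ∎

## 3. TWO LEMMAS ABOUT PADDED PROFILES

The first lemma makes room for the padding at a small cost in profit. The second spends padding to obtain restricted profiles. Both are used only in the analysis.

**Lemma 3.1.** *Every solution $S^*$ has a subset $S$ with $w(S)\ge(1-\varepsilon)w(S^*)$ and $F_{\eta/2}(S)\le\mathrm{prof}(S^*)$.*

**Proof.** Let $U\subseteq S^*$ be nonempty. A *cell* of $U$ is the set of options in $U$ that use some given arc. We claim that $U$ has at most $2|U|k^2(s+1)$ distinct cells of size $s$.

Let $U_v$ be the part of $U$ in $X_v$. The nonempty sets $U_v$ form a laminar family with fewer than $2|U|$ members. For each member $W$, the nodes with $U_v=W$ form a vertical path, from $\mathrm{top}(W)$ down to $\mathrm{bot}(W)$. Assign an arc $a$ to $W=U_v$, where $v$ is the lowest ancestor of its edge with $U_v\neq\emptyset$. The child of $v$ not containing $a$ also has the set $W$. So $a$ lies in $X_{\mathrm{top}(W)}$ but not in $X_{\mathrm{bot}(W)}$.

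The sets of users along a chain are nested. Hence the out-chains of $\mathrm{bot}(W)$ leave at most $k$ possibilities of each size for the part of the cell of $a$ inside $W$. The in-chains of $\mathrm{top}(W)$ do the same for the part outside $W$. There are $s+1$ ways to split the size, and the claim follows.

By the claim, (2.1) and averaging, some $o\in U$ satisfies
$$\sum_{\text{cells }C\text{ of }U:\ o\in C,\ |C|\ge T}e^{-\eta|C|/8}\le\eta.\tag{3.1}$$

Now fix a resource and a scale, and consider the options of $S^*$ having that scale. By repeatedly placing an option satisfying (3.1) last, order them as $o_1,o_2,\dots$ so that (3.1) holds for $o_i$ in $U^i=\{o_1,\dots,o_i\}$. Mark each independently with probability $\eta$. Delete $o_i$ if it is marked, or if it lies in a cell $C$ of $U^i$ with $|C|\ge T$ and fewer than $\eta|C|/2$ marks. By the Chernoff bound and (3.1), it is deleted with probability at most $2\eta$.

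Suppose $s$ of these options use a given arc. Let the last survivor among them be the $s'$-th, with $s'=0$ if none survives. If this survivor is $o_i$, the first $s'$ users form a cell of $U^i$ containing it. So either $s'<T$ or at least $\eta s'/2$ of them are marked. In every outcome, the number of deleted users is therefore at least
$$(s-s')+\tfrac\eta2(s'-T)^+\ \ge\ \tfrac\eta2(s-T)^+.$$

Run this experiment on $S^*$ for every resource and scale, and let $S$ consist of the options never deleted. Then
$$\mathrm{prof}(S^*)-\mathrm{prof}(S)\ge\tfrac\eta2\,\mathrm{sur}(S^*)\ge\tfrac\eta2\,\mathrm{sur}(S).$$
An option takes part in at most $d$ experiments, so it is lost with probability at most $2\eta d=\varepsilon$. Some outcome thus has the required profit. ∎

**Lemma 3.2.** *There is a bound $B=O(kd(T+1/\delta)\log(NL))$ with the following property. Let $U$ be a solution lying entirely inside or entirely outside some $X_v$, and let $Z$ be the set of rows on the other side. Then there is a map $\pi:Z\to Z$ such that, for all $W\subseteq U$ and $\theta\in[0,1]$, the following hold on $Z$:*

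- *(a) $F_\theta(W)\le F_\theta(W)\circ\pi$.*
- *(b) $F_\theta(U)\circ\pi\le F_{\theta+\delta}(U)$.*
- *(c) Some $B$-restricted profile $f$, zero outside $Z$, satisfies $F_\theta(W)\circ\pi\le f\le F_{\theta+\sigma}(W)\circ\pi$.*

**Proof.** The arcs of $Z$ are partitioned into at most $k$ chains for $U$. We treat each chain and resource separately.

Along the chain, both $\mathrm{sur}(U)$ and $\varphi(z)=\sum_j\min\{n_j(U,z),T\}$ are nonincreasing and integral. Divide the rows into maximal *blocks* on which $\varphi$ is constant and $\mathrm{sur}(U)$ either is zero or stays in one interval $[(1+\delta/3)^i,(1+\delta/3)^{i+1})$. Since $\varphi\le T(1+\log_2L)$ and $\mathrm{sur}(U)\le nL$, there are $O((T+1/\delta)\log(NL))$ blocks. Let $\pi(z)$ be the first row in the block of $z$.

Every option of $U$ that uses the arc of $z$ also uses that of $\pi(z)$. This proves (a).

Within a block, each term $\min\{n_j,T\}$ is constant. So each additional user of scale $j$ at $\pi(z)$ adds exactly $2^j$ to the surplus and less than $2^{j+1}$ to the load. Hence
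$$F_\theta(U)(\pi(z))-F_\theta(U)(z)\le3\bigl(\mathrm{sur}(U)(\pi(z))-\mathrm{sur}(U)(z)\bigr)\le\delta\,\mathrm{sur}(U)(z),$$
which is (b).

For (c), take in each scale the $T$ options of $W$ that use the longest prefixes, or all of them if there are fewer. Call the resulting set $W_0$. At each row $z$ of the chain, $W\setminus W_0$ has exactly $(n_j(W,z)-T)^+$ users of scale $j$. Therefore, on these rows,
$$F_\theta(W)=\mathrm{prof}(W_0)+\beta,\qquad\text{where }\mathrm{sur}(W)\le\beta\le3\,\mathrm{sur}(W).$$
Each option of $W_0$ contributes its requirement to $\mathrm{prof}(W_0)\circ\pi$ on a prefix of the chain, which takes one atom. On each block, $\beta\circ\pi$ is a constant that is zero or lies in $[1,3nL]$. Round each nonzero value up to a power of $1+\sigma/3$. This takes one atom per block and adds at most $\sigma\,\mathrm{sur}(W)\circ\pi$. ∎

## 4. THE FINAL ALGORITHM

Let $K=(h+1)B$. The algorithm guesses two $K$-restricted profiles at each node $x$. The profile $O$ bounds the load that options in $X_x$ place outside $X_x$. The profile $I$ bounds the load that all other options place inside $X_x$.

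> **Algorithm 1: PROFILE-DP**
>
> For each node $x$, from the leaves upward, and each pair $(I,O)$ of $K$-restricted profiles, compute $\mathrm{Val}[x,I,O]$ as follows.
>
> 1. If $x$ is an edge $e$ with arcs $a,a'$, the value is $0$ if $I(a,r)+I(a',r)\le c_e(r)$ for all $r$, and $-\infty$ otherwise.
> 2. If $x$ is a demand, the value is the largest profit of one of its options $o$ with $\mathrm{prof}(\{o\})\le O$, or $0$ if there is none.
> 3. If $x$ has children $y,y'$, the value is the maximum of $\mathrm{Val}[y,I_y,O_y]+\mathrm{Val}[y',I_{y'},O_{y'}]$, or $-\infty$ if there is no choice, subject to
>    - (i) $O\ge O_y+O_{y'}$ outside $X_x$;
>    - (ii) $I_y\ge I+O_{y'}$ on $X_y$, and $I_{y'}\ge I+O_y$ on $X_{y'}$.
>
> Return the options selected in attaining $\mathrm{Val}[\mathrm{root},0,0]$.

**Theorem 4.1.** *PROFILE-DP runs in time $N^{O(kd^2\varepsilon^{-1}\lambda^2\log(NL))}$.*

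**Proof.** Each step ranges over at most six profiles, so the time is $N^{O(K)}$ by Fact 2.4. We have $h+1=O(\lambda)$ and $T+1/\delta=O(d\lambda/\varepsilon)$, which gives the bound. ∎

**Theorem 4.2.** *PROFILE-DP returns a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** *Feasibility.* Consider the profiles behind a finite value at the root. By Step 2, condition (i) and upward induction, $O_x$ bounds the load outside $X_x$ of the selected options in $X_x$. By (ii) and downward induction, $I_x$ bounds the load on $X_x$ of the selected options outside $X_x$. If $x$ is an edge, all options are outside $X_x$, so Step 1 ensures feasibility.

*Profit.* Apply Lemma 3.1 to an optimal solution $S^*$ to obtain $S$, and let $S_x$ be the part of $S$ in $X_x$. It suffices to construct $K$-restricted profiles $I_x,O_x$ that pass all the tests and admit the options of $S$ in Step 2.

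For a node $u$ of depth $t\ge1$, let $\mathrm{rk}(u)\le h$ be the exponent of the largest power of two dividing $t$. Let $u^*$ be its ancestor at depth $t-2^{\mathrm{rk}(u)}$, and put $R_u=X_{u^*}\setminus X_u$. Let $J(x)$ consist of the non-root nodes among $x,x^*,x^{**},\dots$. Then $|J(x)|\le h+1$, and the sets $R_u$ with $u\in J(x)$ partition the complement of $X_x$.

Suppose $x$ has children $y,y'$. Comparing the binary expansions of the depths gives a set $A$ of nodes, all of rank less than $\mathrm{rk}(y)$, such that
$$J(x)=A\sqcup J(y^*),\qquad J(y)=\{y\}\sqcup J(y^*),\qquad R_y=X_{y'}\sqcup\bigsqcup_{u\in A}R_u.\tag{4.1}$$

*The profiles $O_x$.* Let $\pi_u$ be the map given by Lemma 3.2 for $S_u$ and the rows outside $X_u$. For $u\in J(x)$, put
$$\theta(x,u)=\delta\,(h-\mathrm{rk}(u))+\sigma\,(D-\mathrm{depth}(x)).$$
Note that $\theta(x,u)+\sigma\le\delta(h+1)$. Define $O_x$ on $R_u$ by part (c) of the lemma with $W=S_x$, restricting its atoms to $X_{u^*}$. Then $O_x$ is $K$-restricted, and
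$$F_{\theta(x,u)}(S_x)\circ\pi_u\ \le\ O_x\ \le\ F_{\theta(x,u)+\sigma}(S_x)\circ\pi_u\qquad\text{on }R_u.\tag{4.2}$$
Taking $u=x$ and applying (b), we get
$$O_x\le F_{\theta(x,x)+\sigma+\delta}(S_x)\qquad\text{on }R_x.\tag{4.3}$$
By (4.2) and (a), $O_x\ge\mathrm{prof}(S_x)$ outside $X_x$. So Step 2 admits the options of $S$.

To verify (i), fix $u\in J(x)$. We claim that
$$O_y\le F_{\theta(x,u)}(S_y)\circ\pi_u\qquad\text{on }R_u.$$
If $u\in J(y^*)$, this is (4.2) for $y$, because $\theta(y,u)+\sigma=\theta(x,u)$. If $u\in A$, then $R_u\subseteq R_y$, and $\mathrm{rk}(u)<\mathrm{rk}(y)$ gives $\theta(y,y)+\sigma+\delta\le\theta(x,u)$. The claim then follows from (4.3) and (a). The same bound holds for $y'$. Adding the two and using (2.2) and (4.2) proves (i).

*The profiles $I_x$.* Let $S'_u$ be the part of $S$ in $R_u$, and put $\tau_u=\delta(h+2+2\,\mathrm{rk}(u))$. Apply Lemma 3.2 to $S'_u$ and the rows in $X_u$. Since $\sigma\le\delta$, its three parts give a $B$-restricted profile $g_u$ with
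$$F_{\tau_u}(S'_u)\le g_u\le F_{\tau_u+2\delta}(S'_u)\qquad\text{on }X_u.\tag{4.4}$$
Let $I_x$ be the restriction of $\sum_{u\in J(x)}g_u$ to $X_x$. It is $K$-restricted. At the root, both $I_x$ and $O_x$ are zero.

By (4.1), condition (ii) for $y$ says that $g_y\ge O_{y'}+\sum_{u\in A}g_u$ on $X_y$. Since $X_y\subseteq R_{y'}$ and $\tau_y\ge\delta(h+2)$, inequality (4.3) gives $O_{y'}\le F_{\tau_y}(S_{y'})$ there. For $u\in A$ we have $\tau_u+2\delta\le\tau_y$, so $g_u\le F_{\tau_y}(S'_u)$. By (2.2) and (4.1), these bounds sum to at most $F_{\tau_y}(S'_y)\le g_y$. The condition for $y'$ is symmetric.

Finally, $\tau_u+2\delta\le\delta(3h+4)=\eta/2$. So (4.4), (2.2) and Lemma 3.1 give
$$I_x\le F_{\eta/2}(S)\le\mathrm{prof}(S^*).$$
Since $S^*$ is feasible, every edge passes Step 1. ∎

**Theorem 4.3 (First Part of the Main Theorem).** *On $k$-narrow networks, UFP with $d$ resources has a deterministic $(1-\varepsilon)$-approximation running in time $N^{O(kd^2\varepsilon^{-1}\lambda^2\log(NL))}$.*

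**Proof.** Combine Lemma 2.2 with Theorems 4.1 and 4.2. ∎

## 5. LOWER BOUNDS FOR ARBORESCENCES AND TWO RESOURCES

We use ETH in the form that 3SAT with $\nu$ clauses has no $2^{o(\nu)}$-time algorithm [12].

A *constraint graph* is a multigraph with an alphabet and a binary relation on each edge. Its *gap* is the least fraction of edges violated by a labeling of its vertices. We use two results of Dinur [7], her quasi-linear PCP theorem and her preprocessing lemma.

- **(D1)** A 3SAT formula with $\nu$ clauses can be converted in polynomial time into a constraint graph with a constant alphabet and at most $\nu\,\mathrm{polylog}\,\nu$ edges. The gap is zero if the formula is satisfiable and $\Omega(1)$ otherwise.
- **(D2)** Any constraint graph can be converted in polynomial time into a regular one of constant degree, over the same alphabet, whose random walk has all nontrivial eigenvalues at most $\zeta<1$ in absolute value. The size grows by at most a constant factor. The gap does not increase, and it falls by at most a constant factor. All constants are independent of the alphabet.

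The next lemma supplies our hard instances. Its proof is at the end of the section.

**Lemma 5.1.** *For each integer $p\ge1$ there is a constant $c$ such that the following holds with $b=\lceil\nu^{1/(p+1)}\log^c\nu\rceil$. In time $2^{O(b)}$, a 3SAT formula with $\nu$ clauses can be converted into a bounded-degree constraint graph with at most $b^p$ edges and an alphabet of size at most $2^b$. The gap is zero if the formula is satisfiable and $\Omega(1)$ otherwise.*

**Wires.** Take a bounded-degree constraint graph with alphabet $\Sigma$ and no isolated vertices, and an integer $q\ge\max\{2,|\Sigma|^2\}$. We may assume that no relation is empty, since otherwise the graph is visibly unsatisfiable.

Create a *left node* for each vertex and a *right node* for each edge. Every node has label set $[q]=\{1,\dots,q\}$. The labels of a left node enumerate $\Sigma$, and those of a right node enumerate its satisfying pairs, with repetition. Regard $\Sigma$ as a subset of $[q]$. Each vertex-edge incidence then asks for an equality $\psi_u(\alpha_u)=\psi_v(\alpha_v)$, where $\alpha_u,\alpha_v$ are the labels of a left and a right node and $\psi_u,\psi_v:[q]\to[q]$.

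A *wire* between $u$ and $v$ is a condition
$$f_u(\alpha_u)+f_v(\alpha_v)\ge q+1,\qquad\text{where }f_u,f_v:[q]\to[q].$$
Replace each equality by the two wires $(q+1-\psi_u,\ \psi_v)$ and $(\psi_u,\ q+1-\psi_v)$. Right nodes now have four wires, and left nodes have between two and $O(1)$. Let $\kappa$ be the number of wires. If the gap is zero, all wires can be satisfied. If it is $\Omega(1)$, every labeling violates $\Omega(\kappa)$ wires.

Each wire will be represented by $q$ demands with a common requirement, its *size*. The sizes are distinct powers of two below $\Gamma=2^\kappa$.

**The gadget.** Consider a node whose $\Delta$ wires have sizes $s_1>\dots>s_\Delta$ and functions $f_1,\dots,f_\Delta$ at this node. Put $\Lambda=4(\Delta+1)\Gamma q^\Delta$, and define
$$\mu_i=q^{i-1},\quad g_i(\alpha)=q+1-\alpha\quad(i<\Delta),\qquad\mu_\Delta=-\sum_{i<\Delta}\mu_i,\quad g_\Delta(\alpha)=\alpha.$$

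The gadget is a path. From its inner end to its outer end, it consists of the *zones*
$$Z_{1,1},\dots,Z_{1,\Delta},\ Z_{2,1},\dots,Z_{2,\Delta},\ Z_{3,1},\dots,Z_{3,\Delta}.$$
Each zone has $q$ vertices, numbered outward, and is followed by one edge, its *gate*. For every index $i\in[\Delta]$ and label $\alpha\in[q]$ there are three *local* demands:

| Stage | Inner endpoint | Outer endpoint | Requirement |
|---|---|---|---|
| 1 | vertex $\alpha$ of $Z_{1,i}$ | vertex $\alpha$ of $Z_{2,i}$ | $\Lambda$ |
| 2 | vertex $f_i(\alpha)$ of $Z_{2,i}$ | vertex $g_i(\alpha)$ of $Z_{3,i}$ | $\Lambda+\Gamma\mu_i\alpha$ |
| 3 | vertex $g_i(\alpha)$ of $Z_{3,i}$ | outer end of the gadget | $\Lambda-\Gamma\mu_i\alpha$ |

The profit of a local demand is the number of gates it crosses. The capacities are

- $i\Lambda+s_i-1$ inside $Z_{1,i}$;
- $(i+\frac12)\Lambda$ on the gate of $Z_{1,i}$;
- $\Delta\Lambda+\Gamma-1$ on the gates of $Z_{2,\Delta}$ and $Z_{3,\Delta}$, called the *test gates*;
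- $(\Delta+\frac12)\Lambda$ on all other edges.

Demands of wire $i$ will enter at the inner end and stop in $Z_{1,i}$. Any other wire meeting the gadget will have size less than $s_\Delta$.

**Lemma 5.2.** *In a feasible solution, the local demands of the gadget earn at most $P_\Delta=\Delta(\Delta+1)/2+2\Delta^2$. Moreover:*

1. *If they earn $P_\Delta$, there is an $\alpha\in[q]$ such that, for each $i$, every selected demand of wire $i$ stops at a vertex numbered at most $f_i(\alpha)$.*
2. *If one demand of every wire is selected and such an $\alpha$ exists, then local demands of profit $P_\Delta$ can be added within the capacities of the gadget.*

**Proof.** Each local requirement is within $\Gamma q^\Delta=\Lambda/(4\Delta+4)$ of $\Lambda$. So for $j\le\Delta$, any $j+1$ local demands need more than $(j+\frac12)\Lambda$. Hence at most $i$ local demands cross the gate of $Z_{1,i}$, and at most $\Delta$ cross any edge. Summing over the gates gives the bound $P_\Delta$.

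Suppose equality holds, so that every gate attains its bound. Comparing the counts at consecutive gates shows that exactly one demand of each stage and index is selected. Let $\alpha_i$ and $\alpha_i'$ be the labels of index $i$ selected in stages 2 and 3.

The zone $Z_{1,i}$ is spanned by $i-1$ demands of requirement $\Lambda$. So a demand of wire $i$ cannot share an edge with the stage-1 demand of index $i$. The zones $Z_{2,i}$ and $Z_{3,i}$ are each spanned by $\Delta-1$ local demands of other indices. So consecutive stages of index $i$ cannot share an edge either.

It follows that wire $i$ stops no later than vertex $f_i(\alpha_i)$, and that $g_i(\alpha_i)\le g_i(\alpha_i')$. The latter means $\mu_i\alpha_i'\le\mu_i\alpha_i$. Together with the two test gates, this gives
$$0\le\sum_i\mu_i\alpha_i'\le\sum_i\mu_i\alpha_i\le0.$$
Thus $\sum_{i<\Delta}q^{i-1}(\alpha_i-\alpha_\Delta)=0$. Since $|\alpha_i-\alpha_\Delta|<q$, all the $\alpha_i$ are equal. This proves statement 1.

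For statement 2, select label $f_i(\alpha)$ in stage 1 and label $\alpha$ in stages 2 and 3, for each index $i$. The load inside $Z_{1,i}$ is at most $(i-1)\Lambda+\max\{\Lambda,s_i\}+s_i-1$, since the smaller wires total at most $s_i-1$. This equals the capacity. A test gate carries local load exactly $\Delta\Lambda$ and wire load at most $\Gamma-1$. Every other edge has capacity $(j+\frac12)\Lambda$, where $j$ is the number of selected local demands on it, and has load at most $(j+\frac14)\Lambda$. ∎

**Theorem 5.3 (Second Part of the Main Theorem).** *The following hold for one resource on arborescences and for two resources on lines, with one option per demand. For each integer $p\ge1$ there are $\varepsilon_0,C>0$ such that ETH excludes a deterministic $(1-\varepsilon_0)$-approximation in time $N^{O(\log^pN/(\log\log N)^C)}$ for $L\le2^{\log^pN}$. For unrestricted $L$, some constant ratio below 1 is NP-hard to achieve.*

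**Proof.** *The right half.* Lay the gadgets of the right nodes one after another along a path leading outward from a center vertex. Give the wires the sizes $2^{\kappa-1},\dots,2,1$ in the order of their zones along this path. Precede each gadget by a *guard* edge of capacity $2s_1-1$, where $s_1$ is the size of its largest wire.

Each wire has one demand for each $x\in[q]$. It runs from vertex $q+1-x$ of the wire's zone in its left gadget to vertex $x$ of its zone in its right gadget.

The demands of the four wires of a right gadget have profits $27,9,3,1$, in order of decreasing size. In units of $s_4$, their sizes are $8,4,2,1$, and the guard admits a total of at most 15. They therefore earn at most 40, with equality only if exactly one demand of each wire is selected. Indeed, two of size 8 do not fit, and two of any smaller size earn less than one of twice that size. Conversely, one demand from each of the $\kappa$ wires fits through all the guards.

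*Arborescences.* Attach each left gadget to the center by its inner end, as a separate leg. Direct all edges toward the outer end of the right half, and direct the demands accordingly. Wires keep their sizes, and a left gadget meets only its own wires.

*Lines with two resources.* Lay the left gadgets one after another on the other side of the center. Give each wire a second size, again from $2^{\kappa-1},\dots,1$, but now in the outward order of the left zones. The right half uses the first resource and the first sizes. The left half uses the second resource and the second sizes. All unspecified capacities are set to the sum of all requirements.

*The gap.* In both constructions, let $P^*=O(\kappa)$ be the sum of the bounds $P_\Delta$ over all gadgets, plus 40 for each guard. If a labeling satisfies all wires, select for each wire the demand $x=f_v(\alpha_v)$, where $v$ is its right node. Then $q+1-x\le f_u(\alpha_u)$ at its left node $u$. By Lemma 5.2, profit $P^*$ is attainable.

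Conversely, take a feasible solution of profit $P^*-\xi$. Profits are integers, so at most $\xi$ gadgets and guards miss their bounds. Label each node whose gadget attains its bound as in Lemma 5.2, and label the others arbitrarily. If both gadgets and the guard of a wire attain their bounds, its selected demand $x$ satisfies $x\le f_v(\alpha_v)$ and $q+1-x\le f_u(\alpha_u)$. So the wire is satisfied, and only $O(\xi)$ wires are violated in all. A constraint graph of gap $\Omega(1)$ therefore yields $\mathrm{OPT}<(1-\varepsilon_0)P^*$ for a constant $\varepsilon_0>0$.

*The parameters.* Apply the construction to the graph of Lemma 5.1 with $q=2^{2b}$. It takes time $2^{O(b)}$, and all its numbers have $O(\kappa+b)=O(b^p)$ bits. After padding with zero-profit demands, we have $\log N=\Theta(b)$ and $L\le2^{\log^pN}$. An algorithm as in the statement would decide the formula in time
$$2^{O(b^{p+1}/\log^Cb)},$$
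which is $2^{o(\nu)}$ for $C>c(p+1)$.

For unrestricted $L$, apply the construction directly to the output of (D1) and (D2). Then $q$ is constant and all numbers have $O(\kappa)$ bits, so the reduction takes polynomial time. ∎

To prove Lemma 5.1 we need Dinur's powering step with constants that do not depend on the alphabet. An agreement check in the test provides this.

**Lemma 5.4.** *There are absolute constants $C_1,\gamma_1>0$ with the following property. A constraint graph with $M$ edges, alphabet $\Sigma$ and gap $\gamma$ can be converted, in time $\mathrm{poly}(M,|\Sigma|)$, into one with at most $C_1M$ edges, alphabet $\Sigma^{C_1}$ and gap at least $\min\{2\gamma,\gamma_1\}$. Gap zero is preserved.*

**Proof.** Apply (D2), and let $\ell$ be a large constant. The new label of a vertex holds an *opinion* on the old label of every vertex within distance $7\ell$.

A new constraint is generated as follows. Take a stationary random walk of $\ell$ *central* steps. Extend its two ends by independent random walks with lengths uniform in $[6\ell]$, reaching vertices $x$ and $y$. A central step from $u$ to $v$ *passes* if $x$ and $y$ hold the same pair of opinions on $(u,v)$ and this pair satisfies the edge. The constraint between $x$ and $y$ requires all central steps to pass. Listing the equally likely random choices gives $O(M)$ constraints. Gap zero is clearly preserved.

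Fix the new labels. Let $A(v)$ be a most likely opinion on $v$ at the end of a random walk from $v$ whose length is uniform in $[6\ell]$. Call an edge *bad* if $A$ violates it. A stationary step is bad with probability $f=\Omega(\gamma)$.

Condition on a given central step traversing a given bad edge from $u$ to $v$. Then $x$ and $y$ are independent. They are the ends of random walks from $u$ and $v$ whose lengths are within statistical distance $1/6$ of uniform on $[6\ell]$.

Suppose the step passes with probability above $2/3$. By independence, $x$ holds some one satisfying pair with probability above $2/3$, and so does $y$. These pairs coincide, since otherwise $x$ and $y$ would disagree with probability above $4/9$. Each coordinate of the pair then has probability above $1/2$ in the distribution defining $A$. So the pair is $(A(u),A(v))$, although the edge is bad. Hence the step fails with probability at least $1/3$.

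Let $Y$ count the central steps that are bad and fail, so that $\mathbb E Y\ge\ell f/3$. Let $\chi(v)$ be the fraction of steps from $v$ that are bad, and let $Q$ be the walk matrix. Steps $i<j$ are both bad with probability
$$\mathbb E_v\bigl[\chi(v)\,(Q^{j-i-1}\chi)(v)\bigr]\le f^2+\zeta^{j-i-1}f.$$
Thus $\mathbb EY^2=O(\ell f+\ell^2f^2)$. For $f>0$ we obtain
$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}=\Omega(\min\{\ell f,1\}),$$
with constants independent of $\ell$ and $\Sigma$. A large enough $\ell$ gives the lemma. ∎

**Proof of Lemma 5.1.** Apply (D1) and (D2). Taking disjoint copies if needed, we get a bounded-degree graph with $M$ edges, where $\nu\le M\le\nu\,\mathrm{polylog}\,\nu$. Distribute its vertices evenly over the nodes of a hypercube with $s=2^t=\Theta(M^{p/(p+1)})$ nodes.

Orient the edges arbitrarily, and split them greedily into $O(M/s)$ partial permutations of the cube's nodes. By Beneš routing [14], any permutation can be routed in the cube so that every node lies on $O(t)$ paths. So each edge $(u,v)$ receives a path from the node holding $u$ to the node holding $v$, and each node lies on $O(tM/s)$ paths.

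Make the cube a constraint graph. The label of a node gives a value to each vertex it holds and to each path visiting it. The label is *valid* if, for every edge $(u,v)$,

- when its path starts here, the path carries the value of $u$; and
- when its path ends here, the path's value and the value of $v$ satisfy the edge.

A cube edge requires both its labels to be valid and to agree on the paths that use it. Labels have $O(tM/s)$ bits, and gap zero is preserved.

An original edge is satisfied whenever no violated cube edge touches its path. A cube edge touches $O(tM/s)$ paths. So for an unsatisfiable formula, every labeling violates $\Omega(s/t)$ of the $st/2$ cube edges, and the gap is $\Omega(1/t^2)$.

Apply Lemma 5.4 $O(\log t)$ times, and then (D2). The result has bounded degree, and its gap is zero or $\Omega(1)$ as required. It has $s\,t^{O(1)}$ edges and labels of $(M/s)\,t^{O(1)}$ bits. For large enough $c$, these quantities are at most $b^p$ and $b$ respectively, and the construction takes time $2^{O(b)}$. ∎

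## 6. CONCLUDING REMARKS

With quasi-polynomially bounded requirements, UFP has a quasi-PTAS for polylogarithmically many resources on networks that include all lines, cycles and arborescences. Under ETH, our running time for fixed $d$ and $\varepsilon$ is nearly optimal on arborescences, and on lines when $d\ge2$.

Three questions remain. First, can the factor $(\log\log N)^2$ be removed from the exponent? Second, can the dependence of the exponent on $d$ be made nearly linear? Third, our gadgets rely on exact capacities. Does a PTAS exist for polynomially bounded requirements, on arborescences or with two resources on a line, if capacities may be exceeded by a factor $1+\varepsilon$?
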